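# The Sample Complexity of Generalized Dual Discriminator GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual discriminator generative adversarial networks (D2 GANs) penalize a generator both for missing parts of the data and for producing points that the data does not contain. Chandana, Srivastava, Kurri and Lalitha extended them to $\alpha$-losses and to arbitrary losses, and showed that the generator always minimizes a forward plus a reverse $f$-divergence. We determine how many samples any algorithm needs to come near this minimum on Gaussian mixtures, in fixed dimension, whose centers lie in a set of diameter $\Delta$. Either divergence of a D2 $\alpha$-GAN can be made small with $\mathrm{poly}(\Delta)$ samples. Unless $\alpha_1\le1\le\alpha_2$, their sum requires $\exp(\Theta(\Delta^2))$ samples. For mixtures with $o(\Delta^2)$ components we find the exact constant in the exponent, which has two phase transitions. For arbitrary losses we characterize when polynomially many samples suffice. In particular, every generalized dual discriminator GAN that penalizes mode dropping by a power of the likelihood ratio has exponential sample complexity.

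## I. Introduction

With an unrestricted discriminator, a generative adversarial network (GAN) [1] minimizes a divergence between the data distribution $P$ and the generated distribution $Q$, and the loss function selects the divergence [2]. D2 GANs [3] use two discriminators to obtain a weighted sum of the forward and reverse Kullback–Leibler (KL) divergences. The first term discourages dropped modes and the second discourages spurious samples. Chandana *et al.* [4] replace the losses of [3] by $\alpha$-losses, and then by arbitrary functions. They show that the forward-plus-reverse structure persists, with optimum $Q=P$, and they test the method on a mixture of Gaussians. Their theory takes $P$ as known. We ask for which losses the optimum can still be approached when $P$ is seen only through samples.

Estimation error bounds for single-discriminator GANs with tunable losses and bounded networks appear in [5]. Unbounded divergences are sensitive to rare events. Gaussian mixtures with unrestricted centers cannot be learned in KL divergence [6], and Rényi divergences of order above one cannot be evaluated from samples in general [7]. A conflict between avoiding hallucination and avoiding mode collapse is proved for language generation in [8].

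The closest results concern Gaussian mixtures with centers in a ball of diameter $\Delta$. Jia, Polyanskiy and Wu [9] bound the KL and $\chi^2$ divergences between such mixtures by multiples of the squared Hellinger distance. Lee and Ma [10] obtain the sharp orders of these multiples, $\Delta^2$ and $e^{\Delta^2}$. Combined with a Hellinger estimator, this gives polynomial sample complexity for the objective of [3]. It also gives the upper bound $e^{(1+o(1))\Delta^2}$ for the two-sided $\chi^2$ divergence, which is a D2 $\alpha$-GAN objective. We show that the true answer in that case is $e^{(1/6+o(1))\Delta^2}$, and we solve the other cases as well.

We prove the following.

- The D2 $\alpha$-GAN objective has polynomial sample complexity exactly when $\alpha_1\le1\le\alpha_2$. For all other parameters we find the exact exponent when there are $o(\Delta^2)$ components. Each discriminator's divergence alone is always polynomial (Theorem 1).
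- For any $f$-divergence, the sample complexity is governed by one explicit function $\Psi$. Its growth rate gives the exponent (Theorem 2), and polynomially many samples suffice if and only if it is polylogarithmic (Theorem 3).
- The framework of [4] ties the penalty for spurious samples to the penalty for dropped modes. Consequently, no choice of losses makes the latter grow like a power without an exponential cost (Corollary 1).
- For large $\Psi$-growth rates, the restriction to $o(\Delta^2)$ components cannot be relaxed to $O(\Delta^2)$, and we find the order of the exponent without it (Proposition 1).

Section II sets up the problem. Sections III and IV treat $\alpha$-losses and arbitrary losses. Section V works out two examples, including the benchmark of [4], and Section VI discusses the scope of the results. The Appendix contains the full proofs.

## II. Preliminaries

### A. Generalized Dual Discriminator GANs

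For $\ell_1,\ell_2:(0,\infty)\to\mathbb R$ and $c_1,c_2>0$, the value function of [4] is

$$
V=c_1\mathbb E_P[-\ell_1(D_1)]+\mathbb E_Q[\ell_2(D_1)-1]+\mathbb E_P[\ell_2(D_2)-1]+c_2\mathbb E_Q[-\ell_1(D_2)].
$$

Let $F(u)=\sup_{t>0}\{\ell_2(t)-u\ell_1(t)\}$, a convex function that we assume finite for $u>0$. By [4, Theorem 2], the supremum of $V$ over the discriminators is, up to an additive constant,

$$
\int q\,F(c_1p/q)+\int p\,F(c_2q/p).\tag{1}
$$

The excess of (1) over its minimum is $D_f(P\|Q)=\int qf(p/q)$, where $f$ is $F(c_1u)+uF(c_2/u)$ minus a supporting line at $u=1$. More generally, $f$ may be any convex function $(0,\infty)\to[0,\infty)$ with $f(1)=0$. We use the usual limiting conventions where a density vanishes.

D2 $\alpha$-GANs take $\ell_i=\ell_{\alpha_i}$, where $\ell_\alpha(t)=\frac{\alpha}{\alpha-1}(1-t^{1-1/\alpha})$ and $0<\alpha_1<\alpha_2\le\infty$. The cases $\alpha=1$ and $\alpha=\infty$ are limits. D2 GANs correspond to $(\alpha_1,\alpha_2)=(1,\infty)$.

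### B. Learning from Samples

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and put $\varphi_\theta=\varphi(\cdot-\theta)$. Let $\Theta\subset\mathbb R^d$ be any compact set, with diameter $\Delta$. For $2\le k\le\infty$, let $\mathcal M$ be the class of mixtures $\int\varphi_\theta\,d\mu(\theta)$, where $\mu$ is a probability measure on at most $k$ points of $\Theta$. When $k=\infty$, $\mu$ is any probability measure on $\Theta$.

A *learner* maps $n$ independent samples from $P$ to a distribution $Q$ on $\mathbb R^d$. It may be randomized, and it knows $\Theta$ and $k$. The *sample complexity* $n^*$ is the least $n\ge1$ for which some learner achieves

$$
\Pr\big(D_f(P\|Q)\le\varepsilon\big)\ge3/4\qquad\text{for every }P\in\mathcal M .
$$

A lower bound on $n^*$ thus applies to every generator architecture and every training method.

We fix $f$, $d$ and $\varepsilon>0$, and let $\Delta\to\infty$, with $\Theta$ and $k$ varying arbitrarily. Constants $c,C>0$ may depend on the fixed quantities. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$ and $\mathrm{TV}(p,q)=\frac12\int|p-q|$.

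### C. The Two Penalties

For $u\ge1$ put

$$
L_+(u)=1+f(u)/u,\qquad L_-(u)=1+f(1/u),
$$

and put $L_\pm(u)=1$ for $u<1$. Both functions are continuous and nondecreasing, and

$$
qf(p/q)+p+q=p\,L_+(p/q)+q\,L_-(q/p).\tag{2}
$$

So $L_+(u)$ is the penalty per unit of data mass that is underrepresented by a factor $u$. Likewise, $L_-(u)$ is the penalty per unit of generated mass that is overrepresented by a factor $u$.

Suppose that a density value is known only to lie in $[p/B,p]$. Answering $p/s$ risks one penalty at each end of this interval. The cost of the best compromise, divided by $p$, is

$$
\Psi(B)=\inf_{s\ge1}\Big\{L_+(s)+\frac{L_-(B/s)}{s}\Big\}.\tag{3}
$$

The function $\Psi$ is nondecreasing and at least $1$. For $B\ge1$, restricting $s$ to $[1,B]$ raises the infimum by at most $1$. The choices $s=1$ and $s=B$ give

$$
\Psi(B)\le1+\min\{L_+(B),L_-(B)\}.\tag{4}
$$

If $L_\pm(u)=u^{r_\pm+o(1)}$, the exponents of the two terms in (3) balance at $s=B^{r_-/(1+r_++r_-)}$. Hence

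$$
\Psi(B)=B^{\rho+o(1)},\qquad \rho=\frac{r_+r_-}{1+r_++r_-}.\tag{5}
$$

## III. Sample Complexity of Dual Discriminator $\alpha$-GANs

We first reduce the two tuning parameters to one number,

$$
r=\frac{\max\{0,\ \alpha_2(\alpha_1-1),\ \alpha_1(1-\alpha_2)\}}{\alpha_2-\alpha_1},
$$

read as a limit when $\alpha_2=\infty$. It vanishes exactly when $\alpha_1\le1\le\alpha_2$.

**Lemma 1.** *If $r>0$, there are $a_+,a_->0$ such that*

$$
D_f(P\|Q)=a_+\Big(\int p^{1+r}q^{-r}-1\Big)+a_-\Big(\int q^{1+r}p^{-r}-1\Big),\tag{6}
$$

*with one term coming from each discriminator. If $r=0$, then $L_\pm(u)=O(1+\log u)$ for $u\ge1$.*

*Proof.* Put $\gamma=(1/\alpha_1-1/\alpha_2)^{-1}$ and $\beta=\gamma(1-1/\alpha_2)$, so that $r=\max\{0,\beta-1,-\beta\}$. The supremum defining $F(u)$ is attained at $t=u^\gamma$ [4, Lemma 1]. Therefore $F'(u)=-\ell_{\alpha_1}(u^\gamma)$ and $F''(u)=\gamma u^{\beta-2}$. Up to an affine function, $F$ equals $\gamma u^\beta/(\beta(\beta-1))$ when $\beta\notin\{0,1\}$, equals $-\gamma\log u$ when $\beta=0$, and equals $\gamma u\log u$ when $\beta=1$. Substituting in (1) proves both claims. ∎

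The exponent in our main result is

$$
E(\rho)=\max_{1\le\kappa\le2}\frac{\kappa(1+\rho-\kappa)}2=
\begin{cases}
\rho/2,&0\le\rho\le1,\\
(1+\rho)^2/8,&1\le\rho\le3,\\
\rho-1,&\rho\ge3.
\end{cases}\tag{7}
$$

**Theorem 1.** *Consider a D2 $\alpha$-GAN with any $c_1,c_2>0$.*

1. *If $\alpha_1\le1\le\alpha_2$, then $n^*\le\Delta^{C}$.*
2. *Otherwise, provided that $k=o(\Delta^2)$ or $r\le3+2\sqrt3$,*
$$
n^*=\exp\Big(\Big[E\Big(\frac{r^2}{1+2r}\Big)+o(1)\Big]\Delta^2\Big).
$$
*The lower bound holds for all $k$ and $r$.*
3. *If either discriminator's term is deleted from (1), then $n^*\le\Delta^C$ for all $\alpha_1<\alpha_2$.*

*Proof Sketch.* When $r>0$, both penalties grow like $u^r$, so (5) gives $\rho=r^2/(1+2r)$. When $r=0$, or when a term is deleted, one penalty is at most logarithmic and (4) applies. The result then follows from Theorems 2 and 3. Appendix F has the details.

**Remark 1.** Part 1 also follows from [9], [10], and is included to locate the boundary. In part 2, the exponent does not depend on $c_1$, $c_2$, $\varepsilon$, $d$ or the shape of $\Theta$. Giving one discriminator a small weight therefore does not help. Knowing the component centers in advance does not help either.

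## IV. Sample Complexity of Generalized Dual Discriminator GANs

We now allow any $f$. The first two lemmas show that the same quantity, $p_0\Psi(p_0/p_1)$, controls the problem from below and from above.

**Lemma 2.** *For positive densities $p_0,p_1$ and any distribution $Q$,*

$$
D_f(P_0\|Q)+D_f(P_1\|Q)+2\ \ge\ \int p_0\,\Psi(p_0/p_1).
$$

*If $p_0,p_1\in\mathcal M$ and the right side exceeds $2+2\varepsilon$, then $n^*\,\mathrm{TV}(p_0,p_1)\ge1/2$ and $n^*H^2(p_0,p_1)\ge1/4$.*

This is a version for general $f$ of the weak triangle inequality for Rényi divergences [11], followed by Le Cam's two-point argument. It is proved in Appendix A.

**Lemma 3.** *Suppose that $\Psi$ grows at most polynomially, and translate so that $0\in\Theta$. There are constants $A,C$ such that the following holds for large $\Delta$. Let $\omega(\delta)$ be the supremum of $p_0(x)\Psi(p_0(x)/p_1(x))$ over*

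$$
p_0,p_1\in\mathcal M,\qquad H^2(p_0,p_1)\le4\delta,\qquad |x|\le A\Delta,\qquad p_0(x)\ge2p_1(x),
$$

*with $\sup\emptyset=0$. If $e^{-\Delta^3}\le\delta\le1/\Delta$ and $\omega(\delta)\le\Delta^{-d-1}$, then $n^*\le\Delta^C/\delta$.*

*Proof Sketch.* The learner forms a Hellinger confidence set and computes its upper and lower envelopes. Where they differ by more than a factor of two, it uses the compromise (3). See Appendix B.

The main step is to bound $\omega$. We must show that two mixtures which disagree in a costly way at one point are also statistically distinguishable.

**Lemma 4.** *Fix $\rho>0$. Suppose that, along a sequence with $\Delta\to\infty$, the densities $p_0,p_1\in\mathcal M$ and the point $x$ satisfy*

$$
p_0(x)\ge2p_1(x),\qquad p_0(x)^{1+\rho}p_1(x)^{-\rho}\ge e^{-o(\Delta^2)}.
$$

*Then $\limsup\Delta^{-2}\log(1/H^2(p_0,p_1))$ is at most each of the following:*

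- *(a) $\rho/2+(\rho-1)_+^2/8$, which equals $E(\rho)$ for $\rho\le3$;*
- *(b) $E(\rho)$, if $k=o(\Delta^2)$;*
- *(c) $C_0\,\rho\log\rho$ with an absolute constant $C_0$, if $\rho\ge3$.*

*Proof Sketch.* Move from $x$ toward its projection on the convex hull of $\Theta$. The density $p_0$ increases along this segment, while the likelihood ratio changes at a bounded logarithmic rate. Stopping before the ratio can reach one gives (a). Beyond that point, $p_0$ and $p_1$ may nearly cancel. Turán's first main theorem on power sums [14] limits the cancellation and gives (b). Polynomial extrapolation gives (c). See Appendix C.

**Theorem 2.** *Suppose that $\Psi(B)=B^{\rho+o(1)}$ with $0\le\rho<\infty$. Then*

$$
\log n^*\ge(E(\rho)+o(1))\Delta^2,
$$

*with equality if $\rho\le3$ or $k=o(\Delta^2)$.*

*Proof Sketch.* For the lower bound, compare a single Gaussian with the same Gaussian plus a component at distance $\Delta$ of weight about $e^{-\rho\Delta^2/2}$. No $Q$ is close to both. Their Hellinger distance has the three regimes in (7), by the calculation that underlies the detection boundary for sparse normal mixtures [15]–[17]. Lemmas 3 and 4 show that no pair is harder. See Appendix D.

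The next result needs no regularity of $\Psi$.

**Theorem 3.** *For every $f$,*

$$
n^*\ge c\min\{\Psi(e^{\Delta^2/4}),\ e^{\Delta^2/4}\}.
$$

*If $\Psi$ grows at most polynomially, then $n^*\le\Delta^C\Psi(e^{C\Delta^2})$ for large $\Delta$. Hence $n^*$ is bounded by a polynomial in $\Delta$ for all large $\Delta$ if and only if $\Psi(B)=(\log B)^{O(1)}$.*

For a general $f$-divergence, the two penalties can be chosen separately. In (1) they cannot, because the two discriminators share their losses.

**Corollary 1.** *Every generalized dual discriminator GAN satisfies $L_\pm(u)\le CL_\mp(Cu)$ for $u\ge1$. Consequently:*

1. *If $L_+(u)\ge u^{\eta}$ for some $\eta>0$ and all large $u$, then $n^*\ge e^{c\Delta^2}$ for large $\Delta$.*
2. *If $L_+(u)=u^{r+o(1)}$, then Theorem 2 applies with $\rho=r^2/(1+2r)$.*

Theorem 3 and Corollary 1 are proved in Appendices E and F.

**Remark 2.** For D2 GANs, $L_\pm(u)\asymp1+\log u$ and $\Psi(B)\asymp\log\log B$. Stronger penalties remain affordable up to a point. Taking $s=L_-(B)$ in (3) gives $\Psi(B)\le1+L_+(L_-(B))$. So penalties as large as $\exp((\log\log u)^2)$ still have polynomial sample complexity, although no positive power of $u$ does.

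## V. Examples

### A. The Ring of Eight Gaussians

The experiment in [4] uses eight Gaussians with covariance $0.02I$, equally spaced on a circle of radius $2$. After rescaling to unit variance, $\Delta^2=800$. The reported parameters are $(\alpha_1,\alpha_2,c_1,c_2)=(0.6,\,0.9,\,0.01,\,1.5)$. They give $r=1/5$, $\rho=1/35$ and $E(\rho)=1/70$.

Here the lower bound can be made explicit. Let the eight centers be known and only the weights unknown, and take $\varepsilon=1$. In (6) we have $a_+=7.5\,c_2^{-1/5}>6.9$ and $a_-=7.5\,c_1^{-1/5}>18.8$. Place two opposite centers at $0$ and $\theta$, and put

$$
p_1=\varphi,\qquad p_0=(1-w)\varphi+w\varphi_\theta,\qquad w=0.15\,e^{-\Delta^2/70}.
$$

If some $Q$ had $D_f(P_i\|Q)\le1$ for both $i$, Hölder's inequality would give

$$
\int p_0^{36/35}p_1^{-1/35}\le\Big(\int p_0^{6/5}q^{-1/5}\Big)^{6/7}\Big(\int q^{6/5}p_1^{-1/5}\Big)^{1/7}\le1.145^{6/7}\,1.054^{1/7}<1.14 .
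$$

The left side is at least $(1-w)^{36/35}+0.15^{36/35}>1.14$, a contradiction. The testing argument in Appendix A therefore gives

$$
n^*\ge\frac1{2w}=\frac{10}3e^{\Delta^2/70}>3\times10^5 .
$$

Halving the variance to $0.01$ raises this bound above $2\times10^{10}$, for a model with seven free parameters. The bound is a worst case over the weights, so it does not conflict with the equal-weight experiments of [4].

### B. Two Known Modes

One might expect the best generator to reproduce the true modes and estimate their weights. This is exponentially suboptimal.

Let $\Theta=\{0,\theta\}$ and $0<r\le1$, and restrict the learner to outputs $q=(1-\pi)\varphi+\pi\varphi_\theta$. By (6), accuracy $\varepsilon$ for $p_1=\varphi$ forces $\pi^{1+r}e^{r(1+r)\Delta^2/2}\le C$. On the half-space $\{\theta\cdot x\ge\Delta^2\}$ we then have $q\le Ce^{-r\Delta^2/2}\varphi_\theta$. So for $p_0=(1-w)\varphi+w\varphi_\theta$,

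$$
\int p_0^{1+r}q^{-r}\ge c\,w^{1+r}e^{r^2\Delta^2/2}.
$$

If $w$ is a large constant times $e^{-r^2\Delta^2/(2+2r)}$, no allowed output is accurate for both targets. The restricted learner therefore needs $c\,e^{r^2\Delta^2/(2+2r)}$ samples. By Theorem 1, an unrestricted learner needs only $e^{(r^2/(2+4r)+o(1))\Delta^2}$.

## VI. Discussion

For $\rho\le3$, Theorem 2 allows any number of components. For large $\rho$, its condition $k=o(\Delta^2)$ cannot be weakened to $k=O(\Delta^2)$. Cancellation among many components then makes the exponent superlinear in $\rho$.

**Proposition 1.** *There are absolute constants $\rho_0,c',C'>0$ with the following property. If $\Psi(B)=B^{\rho+o(1)}$ with $\rho\ge\rho_0$, $\Theta$ is a segment, and $k\ge\rho\Delta^2$, then for large $\Delta$,*

$$
c'\rho\log\rho\ \le\ \Delta^{-2}\log n^*\ \le\ C'\rho\log\rho .
$$

The proof is in Appendix G. We have not determined the exact exponent for unrestricted $k$ when $\rho>3$, and we do not treat growing dimension. Our upper bounds are information-theoretic and make no claim about gradient training. Our lower bounds concern the objective (1), and a generator may be accurate in a weaker metric with fewer samples.

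The results also indicate how to avoid the exponential cost, which is to give the two discriminators different losses. For example, use $(\alpha_1,\alpha_2)=(2,\infty)$ for $D_1$ and $(1,\infty)$ for $D_2$. The objective becomes a forward $\chi^2$ divergence plus a reverse KL divergence. Dropped modes incur a power penalty, and spurious samples still incur an unbounded one. By (4) and Theorem 3, polynomially many samples suffice. By Corollary 1, no objective of the form (1) has this combination of properties.

## Appendix

### A. Proof of Lemma 2

Let $q$ be the density of the absolutely continuous part of $Q$. At every point,

$$
p_0\Psi(p_0/p_1)\le p_0L_+(p_0/q)+qL_-(q/p_1).
$$

For $0<q\le p_0$, take $s=p_0/q$ in (3). For $q>p_0$, take $s=1$ and use monotonicity. For $q=0$, let $s\to\infty$.

By (2) and $L_\pm\ge1$, the right side is at most $qf(p_0/q)+p_0+qf(p_1/q)+q$. Integrating proves the inequality, since a singular part of $Q$ contributes nonnegatively to both divergences.

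If the integral exceeds $2+2\varepsilon$, no $Q$ is $\varepsilon$-accurate for both $P_0$ and $P_1$. A successful learner then gives a test between them with both error probabilities at most $1/4$. Hence $\mathrm{TV}(P_0^n,P_1^n)\ge1/2$. The conclusions follow from

$$
\mathrm{TV}(P_0^n,P_1^n)\le n\,\mathrm{TV}(p_0,p_1),\qquad \mathrm{TV}(P_0^n,P_1^n)^2\le nH^2(p_0,p_1).\qquad∎
$$

### B. Proof of Lemma 3

*Step 1: a Hellinger estimate.* This step is the standard moment-matching argument [12], [13]. Suppose that two mixing measures on the ball of radius $\Delta$ have equal moments up to degree $m\ge2e\Delta^2$. Let $\nu$ be their difference, and let $p,p'$ be the mixtures. By Cauchy–Schwarz,

$$
\|p-p'\|_1^2\le\int\frac{(p-p')^2}{\varphi}=\iint e^{\theta\cdot\theta'}d\nu(\theta)\,d\nu(\theta')\le4\sum_{j>m}\frac{\Delta^{2j}}{j!}\le4\Big(\frac{e\Delta^2}m\Big)^m.\tag{8}
$$

Take $m=\lceil\Delta^4\rceil$. By Carathéodory's theorem, every mixing measure shares these moments with a measure on at most $(m+1)^d$ points of its own support. Round those points within $\Theta$, and round their weights, to precision $e^{-3\Delta^3}$. This yields a finite set $\mathcal N\subset\mathcal M$ that is $e^{-2\Delta^3}$-dense in total variation, with $\log|\mathcal N|\le\Delta^{C_1}$.

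Let $n=\lceil16\Delta^{C_1}/\delta\rceil$, and let $\hat p$ maximize the likelihood over $\mathcal N$. Suppose first that the samples come from $p'\in\mathcal N$. By Markov's inequality for the square root of the likelihood ratio, a given $p''$ has likelihood at least that of $p'$ with probability at most $e^{-nH^2(p',p'')/2}$. So $H^2(\hat p,p')\le\delta/4$, except with probability $|\mathcal N|e^{-n\delta/8}=o(1)$.

For a general $p\in\mathcal M$, let $p'$ be its nearest net point. Replacing $p'$ by $p$ changes probabilities by at most $ne^{-2\Delta^3}=o(1)$, and $H^2(p,p')\le\delta/4$. Therefore, with probability $1-o(1)$,

$$
p\in\mathcal C:=\{p'\in\mathcal M:H^2(p',\hat p)\le\delta\}.
$$

*Step 2: the envelopes.* Let $\overline p(x)$ and $\underline p(x)$ be the maximum and minimum of $p'(x)$ over $\mathcal C$. They are attained, because the corresponding set of mixing measures is weakly compact. Put

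$$
R=\overline p/\underline p,\qquad S=\{R>2\},\qquad T=\int_S\overline p\,\Psi(R).
$$

Since $0\in\Theta$,

$$
\overline p(x)\le e^{-(|x|-\Delta)_+^2/2},\qquad p'(x)/p''(x)\le e^{\Delta|x|+\Delta^2/2}\quad(p',p''\in\mathcal M).\tag{9}
$$

As $\Psi$ grows polynomially, we can fix $A$ so that the region $|x|>A\Delta$ contributes $o(1)$ to $T$. Any two members of $\mathcal C$ satisfy $H^2\le4\delta$, so the rest of $S$ contributes at most $C\Delta^d\omega(\delta)$. Thus $T=o(1)$, uniformly in $\hat p$.

*Step 3: the output.* For $x\in S$, let $s(x)$ be the smallest minimizer of $L_+(s)+L_-(R(x)/s)/s$ over $[1,R(x)]$. The minimum is at most $2\Psi(R(x))$. Output

$$
q=\overline p/s\ \text{ on }S,\qquad q=\lambda\hat p\ \text{ off }S,
$$

with $\lambda$ chosen so that $\int q=1$. Both $\int_Sq$ and $\int_S\hat p$ are at most $T$, so $\lambda=1+O(T)$.

Suppose that $p\in\mathcal C$. On $S$, (2) and monotonicity give

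$$
qf(p/q)\le\overline p\,\big[L_+(s)+L_-(R/s)/s\big]\le2\overline p\,\Psi(R).
$$

Off $S$, the ratio $p/q$ lies in $[1/3,3]$, where $f(u)\le C|u-1|$. Hence

$$
D_f(P\|Q)\le2T+C\big(\|p-\hat p\|_1+|\lambda-1|\big)=O(T+\sqrt\delta)=o(1).\qquad∎
$$

### C. Proof of Lemma 4

*Coordinates.* Translate so that the point of $\operatorname{conv}\Theta$ nearest to $x$ is the origin. Write $x=\zeta\Delta v$ with $\zeta\ge0$ and $|v|=1$. Every $\theta\in\Theta$ satisfies $|\theta|\le\Delta$, and also $\theta\cdot v\le0$ if $\zeta>0$. Let $\mu_i$ be the mixing measure of $p_i$, and put

$$
M_i(y)=\frac{p_i(y)}{\varphi(y)}=\int e^{\theta\cdot y-|\theta|^2/2}\,d\mu_i(\theta),\qquad G=M_0-M_1 .
$$

Each $\log M_i$ is $\Delta$-Lipschitz and is nonincreasing along the segment from $0$ to $x$. Also $e^{-\Delta^2/2}\le M_i(0)\le1$. Define $b$ and $t$ by

$$
M_0(x)=e^{-b\Delta^2},\qquad M_0(x)/M_1(x)=e^{(\zeta-t)\Delta^2}.
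$$

Then $b\ge0$, and the first hypothesis gives $\zeta\ge t+\Delta^{-2}\log2$. The bound $M_1(x)\ge e^{-(1/2+\zeta)\Delta^2}$ and the second hypothesis give, respectively,

$$
b\le t+\tfrac12,\qquad b+\rho t+\tfrac12(\zeta-\rho)^2\le\tfrac12\rho^2+o(1).\tag{10}
$$

In particular, $b$, $t$ and $\zeta$ are bounded. Let $a$ be the limit superior in the statement. Pass to a subsequence on which $a$ is a limit, $b\to b_0$ and $t\to t_0$. Then

$$
0\le b_0\le\min\{t_0+\tfrac12,\ \tfrac12\rho^2-\rho t_0\}.\tag{11}
$$

Let $\mathcal B$ be the ball of radius $1/(10\Delta)$ about the origin. Its volume is $e^{-o(\Delta^2)}$. For $y=\sigma\Delta v+\xi$ with $0\le\sigma\le\zeta$ and $\xi\in\mathcal B$, monotonicity and the Lipschitz bound give

$$
M_0(y)\ge e^{-0.1}e^{-b\Delta^2},\qquad M_1(y)\le e^{0.1}e^{(t-b-\sigma)\Delta^2},\qquad \varphi(y)\ge c\,e^{-\sigma^2\Delta^2/2}.\tag{12}
$$

They also give $M_i(y)\le e^{0.1}$. Taking $\sigma=\zeta$ in (12), we obtain

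$$
G(x+\xi)\ge\big(e^{-0.1}-\tfrac12e^{0.1}\big)e^{-b\Delta^2}\ge\tfrac13e^{-b\Delta^2}.\tag{13}
$$

We now bound $H^2(p_0,p_1)=\int\varphi\,(\sqrt{M_0}-\sqrt{M_1})^2$ from below in three ways.

*First bound.* Take $\sigma=\max\{0,\ t+\Delta^{-2}\log2\}$, which is at most $\zeta$. By (12), $M_0\ge2e^{-0.2}M_1\ge1.6M_1$ on $\sigma\Delta v+\mathcal B$. Integrating over this ball gives

$$
a\le b_0+\tfrac12(t_0)_+^2.\tag{14}
$$

*Second bound, for $k=o(\Delta^2)$ and $t_0>1$.* We use the following real form of Turán's theorem [14]. If $g_j=\sum_{i=1}^Ku_iz_i^j$ with all $z_i\ge1$, then for every integer $m\ge0$,

$$
|g_0|\le2^K\binom{m+K}{K}\max_{m<j\le m+K}|g_j|.\tag{15}
$$

To verify it, let $U(z)=\prod_i(1-z/z_i)$, and let $W$ be the Taylor polynomial of $1/U$ of degree $m$. The absolute values of the coefficients sum to at most $2^K$ for $U$. They sum to at most $\binom{m+K}K$ for $W$, by comparison with $(1-z)^{-K}$. The polynomial $1-UW$ contains only the powers $m+1,\dots,m+K$, and it equals $1$ at every $z_i$. Multiplying these identities by $u_i$ and summing proves (15).

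Apply (15) to $g_j=G(x+\xi-jv/\Delta)$, with

$$
K=2k,\qquad z_i=e^{-\theta_i\cdot v/\Delta}\ge1,\qquad m=\lfloor(\zeta-1)\Delta^2\rfloor,
$$

where the $\theta_i$ are the atoms of $\mu_0$ and $\mu_1$. Since $K=o(\Delta^2)$ and $m=O(\Delta^2)$, the factor in (15) is $e^{o(\Delta^2)}$. By (13), every $\xi\in\mathcal B$ has an index $j\in(m,m+K]$ with $|g_j|\ge e^{-(b_0+o(1))\Delta^2}$. Some single index works on at least a $1/K$ fraction of $\mathcal B$.

The corresponding points have $\sigma=\zeta-j/\Delta^2\to1$. At those points, (12) gives

$$
(\sqrt{M_0}-\sqrt{M_1})^2\ge\frac{G^2}{4M_1+2|G|}\ge\frac16\min\Big\{|G|,\frac{G^2}{M_1}\Big\}\ge e^{-(b_0+t_0-1+o(1))\Delta^2}.
$$

Multiplying by $\varphi$ and integrating, we get

$$
a\le b_0+t_0-\tfrac12.\tag{16}
$$

*Proof of (a) and (b).* By (14) and (16), $a\le b_0+h(t_0)$. For (a), $h(t)=t_+^2/2$. For (b), $h(t)=t_+^2/2$ when $t\le1$ and $h(t)=t-1/2$ when $t\ge1$. In both cases $0\le h'(t)\le t_+$.

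The two upper bounds in (11) cross at $t^*=(\rho-1)/2$, where they equal $\rho/2$. Also, (11) forces $t_0\le\rho/2$. The function $t+1/2+h(t)$ is increasing, and the function $\rho^2/2-\rho t+h(t)$ is decreasing on $[t^*,\rho/2]$. Therefore

$$
a\le\frac\rho2+h\Big(\frac{\rho-1}2\Big).
$$

For the two choices of $h$, this is the bound in (a) and the bound in (b).

*Third bound and proof of (c).* Let $\rho\ge3$. By (11), $b_0\le\rho/2$. If $t_0\le1$, then (14) suffices, so assume $t_0>1$. By (10), eventually $1<\zeta\le3\rho$.

For $\xi\in\mathcal B$, let $g(\sigma)=G(\sigma\Delta v+\xi)$. Its derivatives satisfy $|g^{(j)}|\le3\Delta^{2j}$ on $[0,\zeta]$. Put $N=\lceil30\rho\Delta^2\rceil$, interpolate $g$ at the nodes $j/N$ for $0\le j\le N$, and evaluate at $\zeta$. The absolute values of the Lagrange weights sum to at most

$$
\sum_{j=0}^N\frac{(\zeta N)^N}{j!\,(N-j)!}\le(2e\zeta)^N.\tag{17}
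$$

The interpolation error is at most $3(\zeta\Delta^2)^{N+1}/(N+1)!\le3e^{-N}$, which is negligible compared with (13). Hence

$$
\max_j|g(j/N)|\ge\tfrac14e^{-b\Delta^2}(6e\rho)^{-N}.
$$

One node works on at least a $1/(N+1)$ fraction of $\mathcal B$. At the corresponding points, $(\sqrt{M_0}-\sqrt{M_1})^2\ge G^2/5$ and $\varphi\ge ce^{-\Delta^2/2}$. Thus $a\le\rho+60\rho\log(6e\rho)+1/2$, which proves (c). ∎

### D. Proof of Theorem 2

*Lower bound.* We may assume $\rho>0$. Fix $0<\rho'<\rho$ and $0<b<\rho'/2$. Translate so that $0,\theta\in\Theta$ with $|\theta|=\Delta$, and put

$$
p_1=\varphi,\qquad p_0=(1-w)\varphi+w\varphi_\theta,\tag{18}
$$

with $w=e^{-b\Delta^2}$. The ratio $\Lambda=\varphi_\theta/\varphi$ satisfies $\int\varphi\Lambda^\kappa=e^{\kappa(\kappa-1)\Delta^2/2}$. Since $\Psi(B)\ge cB^{\rho'}$ for all $B>0$,

$$
\int p_0\Psi(p_0/p_1)\ge c\,w^{1+\rho'}e^{\rho'(1+\rho')\Delta^2/2}\to\infty .
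$$

So Lemma 2 applies. For $y\ge-1$ and $1\le\kappa\le2$, we have $(\sqrt{1+y}-1)^2\le\min\{|y|,y^2\}\le|y|^\kappa$. Therefore

$$
H^2(p_0,p_1)\le w^\kappa\int\varphi\,|\Lambda-1|^\kappa\le2\exp\Big(-\kappa\Big(b-\frac{\kappa-1}2\Big)\Delta^2\Big).
$$

Lemma 2 gives $\liminf\Delta^{-2}\log n^*\ge\kappa(b-(\kappa-1)/2)$. Let $\rho'\uparrow\rho$ and $b\uparrow\rho/2$, and maximize over $\kappa$. By (7), the result is $E(\rho)$.

*Upper bound.* Fix $\rho'>\rho$, so that $\Psi(B)\le CB^{\rho'}$ for $B\ge1$. Let $a$ be any number larger than an applicable bound of Lemma 4 at $\rho'$, and put $\delta=e^{-a\Delta^2}$.

Suppose that $\omega(\delta)>\Delta^{-d-1}$ along a subsequence. Then there are $p_0,p_1,x$ that satisfy the hypotheses of Lemma 4 at $\rho'$ and have $H^2(p_0,p_1)\le4e^{-a\Delta^2}$. This contradicts the choice of $a$. So Lemma 3 gives $n^*\le\Delta^Ce^{a\Delta^2}$ for large $\Delta$.

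Use Lemma 4(a) if $\rho\le3$, and Lemma 4(b) if $k=o(\Delta^2)$. Both bounds are continuous in $\rho'$, so letting $\rho'\downarrow\rho$ finishes the proof. ∎

### E. Proof of Theorem 3

*Lower bound.* Use (18) with $w=1/(4n^*)$. Then $n^*\mathrm{TV}(p_0,p_1)\le1/4$, so Lemma 2 forces $\int p_0\Psi(p_0/p_1)\le2+2\varepsilon$. The half-space $\{\theta\cdot x\ge\Delta^2\}$ has $P_0$-mass at least $w/2$, and $p_0/p_1\ge we^{\Delta^2/2}$ on it. Therefore

$$
\Psi\big(e^{\Delta^2/2}/(4n^*)\big)\le16(1+\varepsilon)\,n^*.
$$

Either $4n^*\ge e^{\Delta^2/4}$, or the left side is at least $\Psi(e^{\Delta^2/4})$. This proves the lower bound.

*Upper bound.* Let $0\in\Theta$, $|x|\le A\Delta$ and $p_0(x)\ge2p_1(x)$. Each $\log(p_i/\varphi)$ is $\Delta$-Lipschitz. So on the ball of radius $1/(10\Delta)$ about $x$, we have $p_0\ge1.6p_1$ and $p_0\ge c\,p_0(x)$. It follows that $p_0(x)\le C\Delta^dH^2(p_0,p_1)$. With (9), this gives

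$$
\omega(\delta)\le C\Delta^d\,\delta\,\Psi\big(e^{(A+1)\Delta^2}\big).
$$

Apply Lemma 3 with $1/\delta=\Delta^{2d+2}\Psi(e^{(A+1)\Delta^2})$. This value is at most $e^{\Delta^3}$ for large $\Delta$, because $\Psi$ grows polynomially. The stated equivalence follows from the two bounds. ∎

### F. Proofs of Corollary 1 and Theorem 1

*Corollary 1.* Let $\tilde F\ge0$ be $F$ minus a supporting line at $1$. Then $f(u)$ and $\tilde F(c_1u)+u\tilde F(c_2/u)$ differ by an affine function. The functions $X(u)=\tilde F(u)/u$ and $Y(u)=\tilde F(1/u)$ are nonnegative and nondecreasing on $[1,\infty)$. As $u\to\infty$,

$$
L_+(u)=c_1X(c_1u)+Y(u/c_2)+O(1),\qquad L_-(u)=c_2X(c_2u)+Y(u/c_1)+O(1).
$$

Monotonicity and $L_\pm\ge1$ now give $L_\pm(u)\le CL_\mp(Cu)$.

In case 1, both penalties are at least $cu^\eta$. The balancing used for (5) gives $\Psi(B)\ge cB^{\eta^2/(1+2\eta)}$, and Theorem 3 applies. In case 2, $r_+=r_-=r$ in (5). ∎

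*Theorem 1.* If $r=0$, Lemma 1 and (4) show that $\Psi$ is at most logarithmic. Theorem 3 gives part 1. It also gives part 3 in this case, because deleting a nonnegative term can only reduce $n^*$.

If $r>0$, (6) gives $L_\pm(u)\asymp u^r$, so $\rho=r^2/(1+2r)$ by (5). The condition $\rho\le3$ is equivalent to $r\le3+2\sqrt3$, and Theorem 2 gives part 2. The first term of (6) alone has bounded $L_-$, and the second alone has bounded $L_+$. In either case $\Psi$ is bounded by (4), and Theorem 3 gives part 3. ∎

### G. Proof of Proposition 1

The upper bound follows from the argument in Appendix D, using Lemma 4(c).

For the lower bound, write $\Theta=\{u\Delta v/2:|u|\le1\}$ with $|v|=1$, and describe mixing measures in the coordinate $u$. Put $N=\lfloor\rho\Delta^2/25\rfloor$. Let $l_0,\dots,l_N$ be the Lagrange weights that evaluate a polynomial of degree $N$ at $u=1$ from its values at the nodes $-j/N$. The calculation (17) with $\zeta=2$ gives $\sum_j|l_j|\le(4e)^N\le e^{3N}$.

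The signed measure $\nu=\delta_1-\sum_jl_j\delta_{-j/N}$ annihilates all polynomials of degree at most $N$. In particular, its positive and negative parts have the same mass, which we call $1/w$. Then $w\ge e^{-3N}\ge e^{-0.12\rho\Delta^2}$. Let $p_0$ and $p_1$ have mixing measures $w\nu_+$ and $w\nu_-$. Each has at most $N+2\le k$ atoms.

On the half-space $\{v\cdot x\ge0\}$, we have $p_1\le\varphi$ and $p_0\ge w\varphi_{\Delta v/2}$. Take $\rho'=0.99\rho$, so that $\rho'/8>0.12\rho$. Then

$$
\int p_0\Psi(p_0/p_1)\ge\frac c2\,\big(w\,e^{\rho'\Delta^2/8}\big)^{1+\rho'}\to\infty .
$$

The two mixing measures agree in their first $N$ moments. So for $\rho\ge140$ and large $\Delta$, (8) gives $\mathrm{TV}(p_0,p_1)\le(70/\rho)^{N/2}$. By Lemma 2,

$$
\liminf\Delta^{-2}\log n^*\ge\frac{\rho}{50}\log\frac\rho{70}.
$$

This proves the lower bound when $\rho_0$ is a sufficiently large absolute constant. ∎
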